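# Sign-preserving network quantile effects without overlap: an incremental policy for dependent treatments and its minimax cost

Claude

*Autonomous unpublished manuscript*

## Abstract

For one binary treatment, multiplying the treatment odds by a constant gives a policy that moves treatment in one direction and needs no overlap. We ask whether both properties can be kept when treatments within a cluster are dependent. We consider independent clusters of fixed size under ignorability. With three members, the cluster-level tilt of Cheng and Li (2026) can lower every outcome quantile while promoting a treatment that harms no one. We construct a policy that keeps both properties for every joint treatment law and equals the usual odds shift under independence. Its overall, direct and spillover quantile effects can be estimated efficiently without overlap, given a positive density at the quantile and $o(n^{-1/4})$ nuisance errors, with the propensity error measured in Hellinger distance.

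We then determine the cost of sign preservation when the nuisance functions are $\beta$-Hölder in $d$ covariates and overlap is not assumed. Every sign-preserving extension of the odds shift with bounded weights has minimax risk at least of order $n^{-1/2}+n^{-\beta/(\beta+d)}/\log^2n$. This holds in clusters of at least three for overall effects, and at least two for direct and spillover effects. Our policy attains this rate up to the logarithmic factor. Within this class of policies, root-$n$ estimation is possible exactly when $\beta\ge d$.

## 1 Introduction

### 1.1 Background and motivating question

An incremental propensity score policy multiplies the odds of treatment by a factor $\delta$ (Kennedy, 2019). For a single treatment it has three attractions. When $\delta>1$, it describes a program that only adds treatment. It never assigns a treatment that could not have occurred, so it needs no overlap. Its effect can also be estimated at the root-$n$ rate with machine-learned nuisance functions.

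These properties are especially valuable under partial interference. A cluster of $M$ people has $2^M$ treatment patterns, and some may be rare or impossible. Lee, Zeng and Hudgens (2025) shift each individual's odds and then assign treatments independently. This individual-level policy (IPS) discards the dependence among treatments and can assign patterns that never occur. Papadogeorgou, Mealli and Zigler (2019) retain dependence through a parametric model. Cheng and Li (2026) propose a model-free cluster-level policy (CPS), which reweights each pattern by $\delta$ to the power of the number treated. They develop efficient inference for its effects on outcome quantiles, and they interpret $\delta<1$ as a program that reduces smoking in trios of friends.

That interpretation can fail. Suppose that in half of the trios only the first person is treated, and in the other half only the other two are. Under CPS, the first person is treated with probability $1/(1+\delta)$, which decreases in $\delta$. If outcomes respond to that person's treatment, the estimated policy effect has the wrong sign in the limit.

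This raises two questions. Does any policy keep direction and freedom from overlap under arbitrary dependence? If so, can it be estimated as well as CPS?

Leung (2024) studies sign reversals for contrasts defined by exposure mappings. Agniel et al. (2026) study incremental effects of vector treatments without positivity of the joint propensity score. Jin et al. (2026) and Wang, Wang and Zhou (2026) develop quantile inference under exposure mappings. To our knowledge, neither question above has been answered.

### 1.2 Contributions

First, we construct the *monotone incremental propensity score policy* (MPS). For every joint treatment law, it has bounded weights and moves treatment in one direction. Under independence it equals IPS. It can target a whole cluster, one person, or that person's peers, and so defines overall, direct and spillover effects without overlap (Theorem 1).

Second, we derive the efficient influence function and an efficient quantile estimator. The estimator's bias is of second order in the Hellinger error of the propensity score and the mean square error of the outcome model. No constant in this bound depends on overlap (Theorem 2).

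Third, we prove a minimax lower bound for *every* sign-preserving extension of IPS with bounded weights (Theorem 3). In Hölder classes without overlap, MPS matches this bound up to a factor $\log^2n$, so no other such policy has a better exponent. When $M\ge3$ and $d/2\le\beta<d$, the overall CPS quantile is estimable at the root-$n$ rate, while that of every such policy is not. For spillover effects, sign preservation can be weakened to the requirement that the effect be zero when there is no interference.

Several tools come from earlier work. The link between incremental effects and overlap weights appears in Zhou and Opacic (2022). We use cross-fitting (Chernozhukov et al., 2018) and rearrangement (Chernozhukov, Fernández-Val and Galichon, 2010). The lower bound uses the moment-matching method of Lepski, Nemirovski and Spokoiny (1999). The exponent $\beta/(\beta+d)$ also occurs in entropy estimation (Han et al., 2020). Here the nonsmoothness is forced by causal requirements, whichever policy is chosen.

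## 2 Problem setup

### 2.1 Data structure and notation

We observe $n$ clusters of fixed size $M$. A cluster contributes $O=(X,A,Y)$, with covariates $X$, treatments $A\in\mathcal A=\{0,1\}^M$ and outcomes $Y=(Y_1,\dots,Y_M)$. Member $j$ has potential outcomes $Y_j(a)$, $a\in\mathcal A$. The cluster propensity score is $\pi(a\mid X)=\mathbb P(A=a\mid X)$.

**Assumption 1.** (Sampling, consistency and ignorability) Clusters are independent and identically distributed, $Y_j=Y_j(A)$, and $Y_j(a)\perp A\mid X$ for all $j$ and $a$.

We do not assume that $\pi$ is positive. Let $m_j(\theta,a,X)=\mathbb P\{Y_j(a)\le\theta\mid X\}$. It equals $\mathbb P(Y_j\le\theta\mid A=a,X)$ whenever $\pi(a\mid X)>0$.

Write $|a|=\sum_ka_k$, and let $a^k$ be $a$ with coordinate $k$ flipped. For a function $f$ and a probability vector $u$ on $\mathcal A$, put
$$\Delta_kf(a)=f(1,a_{-k})-f(0,a_{-k}),\qquad \langle f,u\rangle=\sum_af(a)u(a),\qquad \|f\|_u^2=\langle f^2,u\rangle .$$

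### 2.2 Network quantile effects

Fix $\delta>0$ with $\delta\ne1$. A *policy* with target set $K\subseteq\{1,\dots,M\}$ is a Borel map $\pi\mapsto H^K(\pi)$ between probability vectors on $\mathcal A$. It is applied to $\pi(\cdot\mid X)$ at each $X$.

**Definition 1.** (Quantile estimands) For member $j$, let $K_j=\{1,\dots,M\}$ for the overall effect, $K_j=\{j\}$ for the direct effect, and $K_j=\{k:k\ne j\}$ for the spillover effect. Set
$$F(\theta)=\mathbb E\Big[\frac1M\sum_{j=1}^M\sum_aH^{K_j}(a\mid X)\,m_j(\theta,a,X)\Big],\qquad Q(q)=\inf\{\theta:F(\theta)\ge q\}.$$
The effect at level $q\in(0,1)$ is $Q(q)-Q_{\rm obs}(q)$, where $Q_{\rm obs}$ is the quantile obtained with $H^{K_j}=\pi$.

The overall estimand has the same form as in Cheng and Li (2026). Their direct and spillover estimands fix the member's own treatment, which requires overlap. Ours shift it or leave it at its natural value.

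**Definition 2.** (Admissibility) A policy $H=H^K$ is admissible if the following hold for every $\pi$.

- **(P1) Bounded weights.** $H(a)\le\Lambda\pi(a)$ for all $a$, with $\Lambda$ not depending on $\pi$.
- **(P2) Sign preservation.** $(\delta-1)\langle f,H-\pi\rangle\ge0$ for every $f$ that is nondecreasing in the coordinates in $K$.
- **(P3) Agreement with IPS.** If $\pi$ is a product law with marginals $p_k$, then $H$ is the product law in which $p_k$ becomes $\delta p_k/(1-p_k+\delta p_k)$ for $k\in K$ and is unchanged otherwise.

Under Assumption 1, (P1) identifies $F$. Applying (P2) to $f$ and $-f$ shows that the joint law of the untargeted treatments does not change.

### 2.3 Sign reversal under existing policies

CPS is the policy $H(a)\propto\delta^{|a|}\pi(a)$, with the whole cluster as its target. It satisfies (P1) and (P3). IPS violates (P1), as the trio example shows.

**Proposition 1.** (Signs of quantile effects) Let $\delta>1$.

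(a) Suppose each $H^{K_j}$ satisfies (P2) and each $Y_j(a)$ is nondecreasing in the coordinates in $K_j$. Then the effect is nonnegative at every $q$. If (P2) fails for some $K_j$, there is a distribution with such outcomes for which the effect is negative at every $q$.

(b) CPS satisfies (P2) if and only if $M\le2$.

Thus (P2) is exactly what makes the sign of a quantile effect trustworthy. All proofs are in the Appendix.

## 3 A monotone incremental policy

With $t=\log\delta$, CPS solves $\dot u_t(a)=u_t(a)\sum_k\{a_k-u_t(A_k=1)\}$. We replace each marginal probability by the conditional probability given the other treatments.

**Definition 3.** (MPS) Let $u_0=\pi$ and
$$\dot u_t(a)=u_t(a)\sum_{k\in K}\big\{a_k-u_t(A_k=1\mid A_{-k}=a_{-k})\big\},\tag{1}$$
where the right side is zero if $u_t(a)=0$. The MPS is $H^K_\delta=u_{\log\delta}$.

Define
$$\rho_{t,k}(a)=\frac{u_t(a^k)}{u_t(a)+u_t(a^k)},\qquad\text{with }0/0=0.$$
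The term in braces in (1) equals $(2a_k-1)\rho_{t,k}(a)$.

**Theorem 1.** (Existence, interpretation and uniqueness)

(a) For every $\pi$, equation (1) has a unique solution for all real $t$. The MPS is admissible with $\Lambda=\max(\delta,1/\delta)^M$, and $H^K_\delta\ge\pi/\Lambda$. Moreover, $\langle f,H^K_\delta\rangle$ is nondecreasing in $\delta$ for every $f$ as in (P2).

(b) Let $\delta>1$. Start from the natural treatments, and let each untreated member $k\in K$ adopt treatment at rate $\rho_{t,k}(a)$ when the current pattern is $a$. The pattern at time $\log\delta$ has law $H^K_\delta$. Each member's marginal odds of treatment are multiplied by a factor in $[1,\delta]$.

(c) Consider any flow that transfers probability from $a$ to $a'$ at rate $u_t(a)\,r_{aa'}\{u_t(a')/u_t(a)\}$, taken as zero if $u_t(a)=0$. Here $a'$ ranges over patterns obtained from $a$ by treating additional members of $K$, and $r_{aa'}\ge0$ with $r_{aa'}(0)=0$. If the flow satisfies (P3) at time $\log\delta$ for every $\delta>1$, then it is (1).

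In part (b), people receive extra opportunities to take up treatment. They accept with the current probability of treatment among people whose peers have the same treatments. Nobody loses treatment, and no impossible pattern is created. The case $\delta<1$ is symmetric.

Let $p_k=\mathbb P(A_k=1\mid A_{-k},X)$. Equation (1) gives
$$\frac{\partial F(\theta)}{\partial\log\delta}\Big|_{\delta=1}=\mathbb E\Big[\frac1M\sum_j\sum_{k\in K_j}p_k(1-p_k)\,\Delta_km_j(\theta,A,X)\Big].$$
The overall derivative is therefore the sum of the direct and spillover derivatives, each with nonnegative weights. This is an analogue, for arbitrarily dependent treatments, of the decomposition of Hu, Li and Wager (2022).

## 4 Nonparametric efficient estimation

### 4.1 Efficient influence function

Fix one of the three effect types and use the MPS. For each $j$ and $X$, solve (1) with $K=K_j$ and put $w_j=H^{K_j}_\delta/\pi$ on the support of $\pi$. Then solve the linear equation
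$$\dot g_t(a)=-\sum_{k\in K}\rho_{t,k}(a)^2\,\Delta_kg_t(a),\qquad g_{\log\delta}=m_j(\theta,\cdot,X),\tag{2}$$
and write $g_j(\theta,a,X)$ for its value at $t=0$. Define
$$\varphi_\theta(O)=\frac1M\sum_j\Big[w_j(A,X)\{\mathbb I(Y_j\le\theta)-m_j(\theta,A,X)\}+g_j(\theta,A,X)\Big].$$

**Assumption 2.** (Regular quantile) The quantile $Q=Q(q)$ lies in the interior of a known interval $\Theta=[\theta_-,\theta_+]$, and $F$ is differentiable at $Q$ with $F'(Q)>0$.

**Proposition 2.** (Efficient influence function) Under Assumptions 1 and 2, the efficient influence function of $Q$ in the nonparametric model is
$$\psi=-(\varphi_Q-q)/F'(Q).$$
The function $\varphi_\theta$ is bounded by a constant that depends only on $M$ and $\delta$.

### 4.2 Proposed estimator

1. Split the clusters into a fixed number of folds, at least two, of nearly equal size.
2. For each fold, use the other folds to fit a strictly positive probability vector $\hat\pi(\cdot\mid x)$ and jointly measurable functions $\hat m_j(\theta,a,x)\in[0,1]$. Substitute them into (1) and (2) to obtain $\hat\varphi_\theta$ on that fold.
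3. Set
$$\hat F(\theta)=\frac1n\sum_{i=1}^n\hat\varphi_\theta(O_i),\qquad \hat Q(q)=\theta_-+\int_\Theta\mathbb I\{\hat F(\theta)<q\}\,d\theta .$$

The entries of $\hat\pi$ may be arbitrarily small. For standard errors, let $\bar\varphi_i$ be the average of $\hat\varphi_\theta(O_i)$ over $\theta\in\Theta$ with $|\theta-\hat Q(q)|\le n^{-1/4}$, and put
$$\hat\psi_i=-\sqrt n\,\{\hat Q(q+n^{-1/2})-\hat Q(q)\}\,(\bar\varphi_i-q).$$

### 4.3 Large-sample properties

With the fitted functions held fixed, define
$$r_\pi^2=\mathbb E\sum_a\Big\{\sqrt{\hat\pi(a\mid X)}-\sqrt{\pi(a\mid X)}\Big\}^2,\qquad r_m(\theta)^2=\max_j\mathbb E\{(\hat m_j-m_j)(\theta,A,X)\}^2,$$
and let $r_m=\sup_{\theta\in\Theta}r_m(\theta)$. The outcome error is weighted by the observed treatment law, so patterns that never occur do not count.

**Theorem 2.** (Efficiency without overlap) Suppose Assumptions 1 and 2 hold. Suppose that in each fold $r_\pi=o_{\mathbb P}(n^{-1/4})$, $r_m=o_{\mathbb P}(1)$ and $r_\pi r_m=o_{\mathbb P}(n^{-1/2})$. Then
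$$\sqrt n\{\hat Q(q)-Q\}=\frac1{\sqrt n}\sum_{i=1}^n\psi(O_i)+o_{\mathbb P}(1),\qquad \frac1n\sum_{i=1}^n\{\hat\psi_i-\psi(O_i)\}^2=o_{\mathbb P}(1).$$

The theorem also covers $\delta=1$, which gives $Q_{\rm obs}$. It therefore gives joint asymptotic normality and consistent covariance estimates for any finite set of effects whose quantiles satisfy these conditions. If $\pi$ is bounded away from zero, $r_\pi$ is at most a constant times the $L_2$ error, and the usual $o_{\mathbb P}(n^{-1/4})$ rates in $L_2$ suffice.

## 5 The minimax cost of sign preservation

Fix $\beta>0$, $d\ge1$ and $L\ge2$. Let $\mathcal P$ contain the distributions that satisfy Assumption 1 and the following conditions:

- $X\in[0,1]^d$, with any distribution;
- all functions $\pi(a\mid\cdot)$ and $m_j(\theta,a,\cdot)$ have $\beta$-Hölder norm at most $L$;
- each $m_j(\cdot,a,x)$ is the distribution function of a law on $[0,1]$ with density between $1/2$ and $2$.

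For a policy $H=(H^{K_j})_{j\le M}$, the minimax risk is
$$R_n(H)=\inf_{\tilde Q}\sup_{\mathbb P\in\mathcal P}\mathbb E|\tilde Q-Q(q)|.$$

**Theorem 3.** (Optimal rate over all admissible policies) Fix $q\in(0,1)$ and $\delta\ne1$. Let $M\ge3$ for the overall effect, and $M\ge2$ for the direct or spillover effect. The following bounds hold for all large $n$, with positive constants that do not depend on $n$.

(a) For every admissible policy $H$,
$$R_n(H)\ge c\Big\{n^{-1/2}+\frac{n^{-\beta/(\beta+d)}}{\log^2n}\Big\}.$$
For direct and spillover effects, (P2) may be replaced by the weaker requirement that the law of the untargeted treatments does not change.

(b) For MPS, $R_n(H)\le C\{n^{-1/2}+n^{-\beta/(\beta+d)}\}$.

(c) For the overall effect under CPS, $R_n(H)\le C\{n^{-1/2}+n^{-2\beta/(2\beta+d)}\}$.

Hence some admissible policy has a root-$n$ estimable quantile over $\mathcal P$ if and only if $\beta\ge d$. For CPS, $\beta\ge d/2$ suffices. The same conclusions hold for the effects $Q-Q_{\rm obs}$, because $Q_{\rm obs}$ is root-$n$ estimable over $\mathcal P$.

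The lower bound rests on three inequalities. By exchanging the treatment labels, assume $\delta>1$. Take the focal member to be $j=1$ for the overall and spillover effects and $j=2$ for the direct effect, and put $K=K_j$. Choose $p\in(0,1)$ with $(1-p+\delta p)^2>\delta$. The restrictions on $M$ then give
$$\gamma:=\frac{\delta^{\mathbb I(1\in K)}}{(1-p+\delta p)^{|K\setminus\{1\}|}}<1 .$$
Let $e=(1,0,\dots,0)$ and $p_0=(1-p)^{M-1}$. Consider three treatment laws:

- under $\pi_0$, $A_1=0$ and the other treatments are independent Bernoulli$(p)$;
- $\pi_1$ is the point mass at $e$;
- under $\pi_2$, $A_1=1$ and the others are independent Bernoulli$(p)$ conditioned on not all being zero.

For $z=(z_1,z_2)$, let $\pi_z=(1-z_1-z_2)\pi_0+z_1\pi_1+z_2\pi_2$. Let $b(z)$ be the probability that $H^K(\pi_z)$ assigns to $e$. Then, for $0\le s\le1$,
$$s\le b(s,0)\le\Lambda s,\qquad b(0,s)=0,\qquad 0\le b\big(p_0s,(1-p_0)s\big)\le\gamma p_0s.\tag{3}$$

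For the first inequality, $e$ is the only possible pattern with $a_1=1$, and the policy cannot reduce the probability of $A_1=1$. This is the only use of (P2), and the weaker requirement suffices when $1\notin K$. The upper bound $\Lambda s$ and the equality $b(0,s)=0$ follow from (P1). The last inequality follows from (P3), since that $\pi_z$ is the product law with marginals $(s,p,\dots,p)$.

No linear function satisfies (3). Every admissible policy therefore fails to be differentiable at $\pi_0$, where overlap fails. Appendix C turns this into the lower bound.

## 6 Discussion

With dependent treatments, an incremental policy can preserve signs and dispense with overlap. In the settings of Theorem 3 it cannot also be a smooth function of the joint propensity score, and this raises the smoothness needed for root-$n$ estimation. The analysis suggests fitting the cluster propensity score by likelihood, since likelihood methods control the Hellinger error that governs the bias.

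The results have several limits. Cluster size is fixed, and both the constants and the computation can grow exponentially with it. A factor $\log^2n$ separates the bounds when $\beta<d$. Uniqueness holds only among the flows in Theorem 1(c). MPS keeps the support of $\pi$, but unlike CPS it need not keep all conditional odds ratios. Finally, it moves one person at a time, so it leaves $\pi$ unchanged if no two possible patterns differ in exactly one targeted member.

## Appendix A: Proofs for Sections 2 and 3

**Proof of Proposition 1.** (a) The function $-m_j(\theta,\cdot,X)$ is nondecreasing in the coordinates in $K_j$. By (P2), $F$ is at most the observed distribution function, which proves the first claim.

If (P2) fails at $\pi$ for some $f$, it fails for the indicator of an upper level set $U$ of $f$. Thus $H^{K_j}(U)<\pi(U)$. Take this $\pi$ at every $X$. Let $Y_j(a)=\mathbb I(a\in U)+\epsilon_j$ and $Y_k(a)=\epsilon_k$ for $k\ne j$, with independent standard normal errors. Then $F$ strictly exceeds the observed distribution function everywhere, so every quantile decreases.

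(b) Under CPS,
$$\frac{d\langle f,H\rangle}{d\log\delta}=\frac12\sum_{a,a'}H(a)H(a')\{f(a)-f(a')\}(|a|-|a'|).$$
If $M\le2$, patterns with different counts are ordered coordinatewise, so each term is nonnegative. If $M\ge3$, use the trio example with $f(a)=a_1$, leaving any further members untreated. ∎

**Proof of Theorem 1.** (a) Let $J(x,y)=xy/(x+y)$ for $x,y>0$, and $J=0$ otherwise. This function is Lipschitz on $\mathbb R^2$, and (1) reads
$$\dot u_t(a)=\sum_{k\in K}(2a_k-1)J\{u_t(a),u_t(a^k)\}.$$
So a unique global solution exists. Since $|\dot u_t(a)|\le M|u_t(a)|$,
$$e^{-M|t|}\pi(a)\le u_t(a)\le e^{M|t|}\pi(a).\tag{4}$$
Also, for any $f$,
$$\frac d{dt}\langle f,u_t\rangle=\sum_{k\in K}\sum_{a:a_k=0}J\{u_t(a),u_t(a^k)\}\,\Delta_kf(a).\tag{5}$$
Taking $f=1$ shows that total mass is conserved. Equation (4) gives (P1) and the lower bound on $H_\delta^K$. Equation (5) gives (P2) and monotonicity in $\delta$. The product law whose targeted marginals solve $\dot p_k=p_k(1-p_k)$ satisfies (1), which gives (P3).

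(b) Since $u_t(a)\rho_{t,k}(a)=J\{u_t(a),u_t(a^k)\}$, the vector $u_t$ solves the linear forward equation of the stated jump process. It is therefore the law of that process.

For $k\in K$, put $\bar p=u_t(A_k=1)$. By (5), $d\bar p/dt$ is the expected conditional variance of $A_k$ given $A_{-k}$ under $u_t$. This lies in $[0,\bar p(1-\bar p)]$, so the log odds grow at a rate in $[0,1]$. Untargeted marginals are constant.

(c) At every product law, the velocity of the flow must equal that of (1). Suppose $a'$ adds one targeted member to $a$. The law with masses $1-p$ and $p$ at $a$ and $a'$ is a product law, so
$$(1-p)\,r_{aa'}\{p/(1-p)\}=p(1-p).$$
Thus $r_{aa'}(x)=x/(1+x)$, and the one-member transfers reproduce (1).

The remaining transfers consequently have zero net effect on $\sum_a|a|u_t(a)$ at every product law. Each contributes a nonnegative amount, so each vanishes. Strictly positive product laws realize every positive ratio $u(a')/u(a)$. Hence the remaining functions $r_{aa'}$ are identically zero. ∎

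## Appendix B: Proofs for Section 4

**Lemma 1.** (Stability) Fix $K$. Let $\pi,\hat\pi$ be probability vectors such that $\hat\pi(a)>0$ whenever $\pi(a)>0$, and let $m,\hat m\in[0,1]^{\mathcal A}$. Let $(H,w,g)$ and $(\hat H,\hat w,\hat g)$ be the corresponding policies, weights and time-zero solutions of (2). Put $h^2=\sum_a\{\sqrt{\pi(a)}-\sqrt{\hat\pi(a)}\}^2$. Then $|\hat w|,|\hat g|\le C$ and
$$\|\hat w-w\|_\pi\le Ch,\qquad |\langle\hat g,\pi\rangle-\langle\hat m,H\rangle|\le Ch^2,\qquad \|\hat g-g\|_\pi\le C(h+\|\hat m-m\|_\pi),$$
where $C$ depends only on $M$ and $\delta$.

*Proof.* Let $u_t$ and $\hat u_t$ be the two flows, with $t$ between $0$ and $T=\log\delta$. Let $h_t$ be their Hellinger distance, so $h_0=h$. By (4), the weights are bounded and the seminorms $\|\cdot\|_{u_t}$ and $\|\cdot\|_\pi$ are equivalent. The operator in (2) has supremum norm at most $2M$, so $|\hat g_t|\le e^{2M|T|}$. We omit $t$ where convenient.

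*Step 1: conditional probabilities.* Consider a pair $\{a,a^k\}$ with $a_k=0$. Write $(x,y)$ and $(\hat x,\hat y)$ for its masses under $u$ and $\hat u$. If $x+y>0$, then $\hat x+\hat y>0$. Let $\alpha$ and $\hat\alpha$ be the polar angles of $(\sqrt x,\sqrt y)$ and $(\sqrt{\hat x},\sqrt{\hat y})$. Then $\rho:=\rho_k(a)=\sin^2\alpha$ and $\hat\rho:=\hat\rho_k(a)=\sin^2\hat\alpha$. Therefore
$$(x+y)(\rho-\hat\rho)^2\le(x+y)\sin^2(\alpha-\hat\alpha)\le(\sqrt x-\sqrt{\hat x})^2+(\sqrt y-\sqrt{\hat y})^2 .$$
The last step holds because the middle term is the squared distance from the first point to the line spanned by the second. For fixed $k$ the pairs partition $\mathcal A$, so
$$\|\rho_k-\hat\rho_k\|_{u_t}\le h_t.\tag{6}$$

*Step 2: weights.* Put $\sigma(a)=\sum_{k\in K}(2a_k-1)\rho_k(a)$, so that $\dot u=u\sigma$. Then $|\hat\sigma|\le M$, and (6) gives $\|\sigma-\hat\sigma\|_u\le Mh_t$. The vector
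$$\frac d{dt}(\sqrt u-\sqrt{\hat u})=\tfrac12\sqrt u\,(\sigma-\hat\sigma)+\tfrac12(\sqrt u-\sqrt{\hat u})\,\hat\sigma$$
thus has Euclidean norm at most $Mh_t$. Gronwall's inequality gives $h_t\le e^{M|t|}h$. Since $w=\exp\int_0^T\sigma_t\,dt$, the first bound follows.

*Step 3: the remainder.* For each pair with $x+y>0$, direct expansion gives
$$\hat\rho^2x+(1-\hat\rho)^2y-J(x,y)=(x+y)(\rho-\hat\rho)^2 .$$
Combining this identity with (2) and (5) yields
$$\frac d{dt}\langle\hat g_t,u_t\rangle=-\sum_{k\in K}\big\langle(\rho_k-\hat\rho_k)^2\Delta_k\hat g_t,\,u_t\big\rangle .$$
By (6), the right side is at most $Ch^2$ in absolute value. Integrating from $0$ to $T$ proves the second bound.

*Step 4: the backward equation.* The difference $v_t=g_t-\hat g_t$ satisfies
$$\dot v_t=-\sum_{k\in K}\rho_k^2\Delta_kv_t-\sum_{k\in K}(\rho_k^2-\hat\rho_k^2)\Delta_k\hat g_t .$$
Since $u(a)\rho_k(a)\le u(a^k)$, we have $\|\rho_k^2\Delta_kv\|_u\le2\|v\|_u$. Together with (6), this gives $\|\dot v_t\|_\pi\le C(\|v_t\|_\pi+h)$. Gronwall's inequality, started from $v_T=m-\hat m$, proves the third bound. ∎

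Given $X$, the $j$th summand of $\hat\varphi_\theta$ has mean
$$\langle m,H\rangle+\langle(\hat w-w)(m-\hat m),\pi\rangle+\{\langle\hat g,\pi\rangle-\langle\hat m,H\rangle\}.$$
For fixed fitted functions, Lemma 1 and the Cauchy–Schwarz inequality therefore give
$$|\mathbb E\hat\varphi_\theta-F(\theta)|\le Cr_\pi\{r_\pi+r_m(\theta)\},\qquad \|\hat\varphi_\theta-\varphi_\theta\|_{L_2}\le C\{r_\pi+r_m(\theta)\}.\tag{7}$$
In particular, $\mathbb E\varphi_\theta=F(\theta)$.

Under Assumption 2, no $Y_j$ has an atom at $Q$, because $H\ge\pi/\Lambda$. Lemma 1 with $\hat\pi=\pi$ then shows that the bounded function $\omega(\theta)=\|\varphi_\theta-\varphi_Q\|_{L_2}^2$ tends to zero as $\theta\to Q$.

**Proof of Proposition 2.** Boundedness follows from Lemma 1. Let $d\mathbb P_\epsilon=(1+\epsilon S)\,d\mathbb P$, with $S$ bounded and of mean zero. This path keeps the support of $\pi$. It changes $\sqrt\pi$, and $m_j$ on that support, by $O(\epsilon)$ uniformly.

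Apply (7) with $\mathbb P_\epsilon$ as the truth and the nuisance functions of $\mathbb P$ as the fits. Uniformly in $\theta$,
$$F_\epsilon(\theta)=F(\theta)+\epsilon\,\mathbb E(\varphi_\theta S)+O(\epsilon^2).$$
Since $F'(Q)>0$ and $\omega(\theta)\to0$, inversion gives $Q_\epsilon=Q+\epsilon\,\mathbb E(\psi S)+o(\epsilon)$. Bounded scores are dense in the nonparametric tangent space, so $\psi$ is the efficient influence function. ∎

**Proof of Theorem 2.** Let $Z_n=n^{-1/2}\sum_i\{\varphi_Q(O_i)-q\}$, and write
$$\sqrt n\{\hat F(\theta)-F(\theta)\}=Z_n+W_n(\theta).$$
There is a deterministic $\xi_n\to0$ such that, with probability tending to one, every fold satisfies
$$(r_\pi+r_m)^2+nr_\pi^2(r_\pi+r_m)^2\le\xi_n.$$
In any fold where this fails, replace the fits by the true functions. This changes the estimators with vanishing probability. Conditioning on each fold's training data and using (7), we obtain
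$$\mathbb EW_n(\theta)^2\le C\{\xi_n+\omega(\theta)\}\qquad\text{for all }\theta\in\Theta.$$

For $c\in\{0,1\}$, a change of variables gives
$$\sqrt n\{\hat Q(q+c/\sqrt n)-Q\}=\int\Big[\mathbb I\big\{\sqrt n\,(\hat F(Q+s/\sqrt n)-q)<c\big\}-\mathbb I(s<0)\Big]ds,$$
where the integrand is set to zero if $Q+s/\sqrt n\notin\Theta$. Likewise,
$$\frac{c-Z_n}{F'(Q)}=\int\big[\mathbb I\{F'(Q)s+Z_n<c\}-\mathbb I(s<0)\big]ds .$$
For fixed $s$, we have $\sqrt n\{\hat F(Q+s/\sqrt n)-q\}=F'(Q)s+Z_n+o_{\mathbb P}(1)$. Since $Z_n$ has a normal limit, the two integrands agree with probability tending to one for almost every $s$.

Assumption 2 and monotonicity of $F$ give $|F(\theta)-q|\ge c'|\theta-Q|$ on $\Theta$, for some $c'>0$. By Chebyshev's inequality, each integrand has expected absolute value at most $C/(1+s^2)$. Dominated convergence shows that the difference of the two integrals tends to zero in mean.

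The case $c=0$ is the first claim. Subtracting the two cases gives $\sqrt n\{\hat Q(q+n^{-1/2})-\hat Q(q)\}\to1/F'(Q)$ in probability.

Finally, with probability tending to one, the averaging window lies in $I_n=[Q-2n^{-1/4},Q+2n^{-1/4}]\subset\Theta$. On that event, Jensen's inequality gives
$$\frac1n\sum_i\{\bar\varphi_i-\varphi_Q(O_i)\}^2\le\frac2{|I_n|}\int_{I_n}\frac1n\sum_i(\hat\varphi_\theta-\varphi_Q)^2(O_i)\,d\theta .$$
The right side has mean at most $C\{\xi_n+\sup_{I_n}\omega\}\to0$. This proves the second claim. ∎

## Appendix C: Proof of Theorem 3(a)

We use Markov's polynomial inequality: a polynomial $G$ of degree at most $D$ satisfies $\|G'\|_\infty\le2D^2\|G\|_\infty/\varepsilon$ on an interval of length $\varepsilon$.

**Lemma 2.** (Moment matching) Let $b$ satisfy (3). Let $\Omega$ be the union of the three segments in (3), restricted to $0\le s\le\varepsilon$, where $0<\varepsilon\le1$. For an integer $D\ge1$, put
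$$\kappa=\frac{p_0(1-\gamma)}{17\Lambda},\qquad \eta=\frac{\kappa^2\varepsilon}{D^2}.$$
There are finitely supported laws $\nu_0,\nu_1$ on $\Omega$ that have the same moments of total degree at most $D$ and satisfy $\int b\,d\nu_1-\int b\,d\nu_0\ge2\eta$.

*Proof.* Note that $\Lambda\ge1$ and $\kappa\le1/4$. Suppose a univariate polynomial $R$ of degree at most $D$ satisfies
$$\ell_1s-\eta\le R(s)\le\ell_2s+\eta\quad\text{on }[0,\varepsilon],\qquad 0\le\ell_1\le\ell_2\le\Lambda.$$
Let $G(s)=\{R(s)-R(0)\}/s$ and $s_0=\kappa\varepsilon/D^2$. On $[s_0,\varepsilon]$, the polynomial $G$ lies in $[\ell_1-2\kappa,\ell_2+2\kappa]$. On $[0,s_0]$, Markov's inequality gives $|G(s)-G(s_0)|\le2\kappa\|G\|_\infty$, with the norm taken over $[0,\varepsilon]$. Hence
$$\|G\|_\infty\le\Lambda+2\kappa+2\kappa\|G\|_\infty,$$
so $\|G\|_\infty\le3\Lambda$. It follows that $R'(0)=G(0)$ is within $8\Lambda\kappa$ of $[\ell_1,\ell_2]$.

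Now suppose a bivariate polynomial $P$ of degree at most $D$ satisfies $|P-b|\le\eta$ on $\Omega$. Applying the preceding bound on each segment gives
$$\partial_1P(0)\ge1-8\Lambda\kappa,\qquad \partial_2P(0)\ge-8\Lambda\kappa,\qquad p_0\partial_1P(0)+(1-p_0)\partial_2P(0)\le\gamma p_0+8\Lambda\kappa .$$
These imply $p_0(1-\gamma)\le16\Lambda\kappa$, which contradicts the choice of $\kappa$.

The restrictions of these polynomials to $\Omega$ form a finite-dimensional space. Each constraint $|P(z)-b(z)|\le\eta$ defines a closed subset of it, and finitely many suitably chosen constraints define a bounded subset. By compactness, the constraints are already inconsistent on a finite subset of $\Omega$.

Linear programming duality on that subset gives a signed measure of total mass one in absolute value that annihilates the polynomials and integrates $b$ to more than $\eta$. It annihilates constants, so its positive and negative parts each have mass $1/2$. Doubling them gives $\nu_1$ and $\nu_0$. ∎

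*Step 1: two priors.* Let $X$ be uniform on $[0,1]^d$. Put $k=\lceil n^{1/(\beta+d)}\rceil$ and divide the cube into $N=k^d$ equal cells with corners $x_l$. Fix a smooth function $B$ with compact support in $(0,1)^d$, such that $0\le B\le1$ and $\bar B=\int B>0$. Put $\varepsilon=c_1k^{-\beta}$ and $D=\lceil\log n\rceil$.

Given $z_1,\dots,z_N\in\Omega$, define
$$\pi(\cdot\mid x)=\pi_{B\{k(x-x_l)\}z_l}\qquad\text{on cell }l .$$
For a sufficiently small constant $c_1\le1/2$, these functions have Hölder norm at most $L$.

Let the outcomes be conditionally independent. The focal member has conditional distribution function
$$\theta+\mathbb I(a=e)\,\theta(1-\theta)/2\qquad\text{on }[0,1],$$
and the other members have uniform outcomes. Every resulting distribution belongs to $\mathcal P$.

The averaged function $\bar b(z)=\bar B^{-1}\int b\{B(x)z\}\,dx$ also satisfies (3). Apply Lemma 2 to $\bar b$. The two priors draw $z_1,\dots,z_N$ independently from $\nu_0$ and from $\nu_1$, respectively.

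*Step 2: the quantiles are separated.* We have
$$F(\theta)=\theta+\frac{\tau\,\theta(1-\theta)}{2M},\qquad \tau=\frac{\bar B}N\sum_l\bar b(z_l)\in[0,1].$$
The prior means of $\tau$ differ by at least $2\bar B\eta$. Its prior standard deviations are at most $\Lambda\varepsilon/\sqrt N=o(\eta)$.

Write $Q_\tau$ for the quantile. Since $F'\le2$ and $Q_\tau\in[q/2,q]$,
$$|Q_\tau-Q_{\tau'}|\ge\frac{q(1-q)}{8M}\,|\tau-\tau'| .$$
With probability tending to one, the two priors therefore place $Q$ in sets at distance at least $c\eta$.

*Step 3: the data cannot distinguish the priors.* The law of $Y$ given $(A,X)$ is the same throughout, so only the treatments carry information. Condition on the covariates. Under either prior, the cells are then independent.

If cell $l$ contains $n_l$ clusters, their treatments have law $\bigotimes_i\{\pi_0+d_i(z_l)\}$ given $z_l$. Here each $d_i$ is linear in $z_l$ and has $\ell_1$ norm at most $2\varepsilon$. Expand the product. Terms with at most $D$ factors $d_i$ have the same mean under $\nu_0$ and $\nu_1$. The two mixtures in this cell are thus within total variation distance
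$$\sum_{r>D}\binom{n_l}r(2\varepsilon)^r .$$
We have $\mathbb E\binom{n_l}r\le(n/N)^r/r!$ and $2n\varepsilon/N\le1$. Summing over cells and averaging over covariates bounds the distance between the full mixtures by $2N/(D+1)!$. This tends to zero.

An estimator with worst-case risk $o(\eta)$ along a subsequence would, by Step 2, give a consistent test between the mixtures. That is impossible. Hence $R_n(H)\ge c\eta$ for all large $n$, and $\eta$ has order $n^{-\beta/(\beta+d)}/\log^2n$.

*Step 4: the parametric term.* Let all outcomes be independent of each other and of $(A,X)$, with distribution function $\theta+\tau\theta(1-\theta)/2$. Compare $\tau=0$ with $\tau=n^{-1/2}$. The Kullback–Leibler divergence between the samples is bounded, while the quantiles differ by order $n^{-1/2}$ under any policy. The two-point method gives $R_n(H)\ge cn^{-1/2}$. ∎

## Appendix D: Proof of Theorem 3(b) and (c)

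The next lemma is a finite version of a standard likelihood bound (see Wong and Shen, 1995).

**Lemma 3.** (Likelihood over a finite class) Consider $n$ independent copies of $(U,V)$, where $V$ takes finitely many values and has conditional mass function $\mu(\cdot\mid U)$. Let $\hat\mu$ maximize the likelihood over a finite class $\mathcal G$ of strictly positive conditional mass functions. For any $\mu^*\in\mathcal G$, put
$$\chi^2=\mathbb E\sum_v\frac{(\mu-\mu^*)^2}{\mu^*},\qquad h^2(\mu')=\mathbb E\sum_v(\sqrt{\mu'}-\sqrt\mu)^2 .$$
Then $\mathbb E\,h^4(\hat\mu)\le C\{\chi^2+(1+\log|\mathcal G|)/n\}^2$.

*Proof.* Write $\mathcal L$ for the likelihood. If $h^2(\hat\mu)>x$, one of two events occurs. Either $\mathcal L(\mu)/\mathcal L(\mu^*)\ge e^{nx/2}$, or some $\mu'\in\mathcal G$ with $h^2(\mu')>x$ has $\mathcal L(\mu')/\mathcal L(\mu)\ge e^{-nx/2}$.

The first ratio has mean $(1+\chi^2)^n$. The square root of the second has mean $\{1-h^2(\mu')/2\}^n$. Hence
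$$\mathbb P\{h^2(\hat\mu)>x\}\le e^{n\chi^2-nx/2}+|\mathcal G|e^{-nx/4}.$$
Integrating this tail proves the claim. ∎

A $\beta$-Hölder ball on $[0,1]^d$ has a supremum-norm $\zeta$-net of log cardinality at most $C\zeta^{-d/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

**Part (b).** Take such a net for the possible propensity scores, with centers that are themselves conditional mass functions. Add $\zeta$ to each entry and renormalize. Some element is then within $C\zeta$ of $\pi$ and has all entries at least $c\zeta$. For this element, $\chi^2\le C\zeta$. With $\zeta=n^{-\beta/(\beta+d)}$, Lemma 3 gives $\mathbb Er_\pi^4\le C\zeta^2$.

Apply the same construction to the binary response $\mathbb I(Y_j\le\theta)$ with regressors $(A,X)$. Since $(\hat m-m)^2\le4(\sqrt{\hat m}-\sqrt m)^2$, we obtain $\mathbb Er_m(\theta)^4\le C\zeta^2$ for every $\theta$. With a fixed rule for ties, these fits are piecewise constant in $\theta$ and hence jointly measurable.

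By (7) and boundedness of $\hat\varphi_\theta$,
$$\mathbb E\{\hat F(\theta)-F(\theta)\}^2\le r^2:=C(n^{-1}+\zeta^2),$$
uniformly over $\theta\in[0,1]$ and $\mathcal P$. Take $\Theta=[0,1]$. Because $F$ has density at least $1/2$,
$$\mathbb E|\hat Q-Q|\le\int_0^1\mathbb P\Big\{|\hat F(\theta)-F(\theta)|\ge\frac{|\theta-Q|}2\Big\}d\theta\le\int_{\mathbb R}\min\Big(1,\frac{4r^2}{s^2}\Big)ds=8r.\tag{8}$$

**Part (c).** Put $I_\theta=M^{-1}\sum_j\mathbb I(Y_j\le\theta)$, and define
$$Z(X)=\mathbb E(\delta^{|A|}\mid X),\qquad G_\theta(X)=\mathbb E(\delta^{|A|}I_\theta\mid X).$$
Under CPS, $F(\theta)=\mathbb E(G_\theta/Z)$. Both regressions lie in a fixed $\beta$-Hölder ball, and $Z\ge\min(1,\delta^M)$.

Rescale each response to $[1/4,3/4]$ and replace it by a Bernoulli draw with that mean. Apply Lemma 3 to a $\zeta$-net of $[1/4,3/4]$-valued functions. Now $\chi^2\le C\zeta^2$. With $\zeta=n^{-\beta/(2\beta+d)}$, the $L_2$ errors of $\hat Z$ and $\hat G_\theta$ have fourth moments at most $C\zeta^4$. Truncate $\hat Z$ to the known range of $Z$.

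The bounded score
$$\frac{\hat G_\theta}{\hat Z}+\frac{\delta^{|A|}}{\hat Z}\Big(I_\theta-\frac{\hat G_\theta}{\hat Z}\Big)$$
has conditional bias $(\hat G_\theta/\hat Z-G_\theta/Z)(1-Z/\hat Z)$. Its cross-fitted mean therefore estimates $F(\theta)$ with mean squared error at most $C(n^{-1}+\zeta^4)$. Inequality (8) completes the proof. ∎

## References

Agniel, D., Rubinstein, M., Han, L., Yu, A., Finnerty, M. T., Horvitz-Lennon, M. V. and Normand, S.-L. T. (2026). Vector incremental treatment effects. arXiv:2611.00417.

Cheng, C. and Li, F. (2026). Nonparametric efficient inference for network quantile causal effects under partial interference. arXiv:2604.13008.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2010). Quantile and probability curves without crossing. *Econometrica* 78.

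Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. *Annals of Statistics* 48.

Hu, Y., Li, S. and Wager, S. (2022). Average direct and indirect causal effects under interference. *Biometrika* 109.

Jin, Z., Xu, G., Yang, Z. and Zhang, Z. (2026). Uniform inference on quantile effects under network interference. arXiv:2608.22286.

Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. *Journal of the American Statistical Association* 114.

Lee, C., Zeng, D. and Hudgens, M. G. (2025). Efficient nonparametric estimation of stochastic policy effects with clustered interference. *Journal of the American Statistical Association* 120.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

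Leung, M. P. (2024). Causal interpretation of estimands defined by exposure mappings. arXiv:2403.08183.

Papadogeorgou, G., Mealli, F. and Zigler, C. M. (2019). Causal inference with interfering units for cluster and population level treatment allocation programs. *Biometrics* 75.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, H., Wang, L. and Zhou, X.-H. (2026). Design-based estimation and inference on quantile exposure effect under general interference. arXiv:2609.15454.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics* 23.

Zhou, X. and Opacic, A. (2022). Marginal interventional effects. arXiv:2206.10717.
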